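\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Chen-Teboulle algorithm needs only one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the Chen-Teboulle algorithm converges weakly under Becker's step-size bound, equality included, without monotone operator or fixed-point theory. The same inequality also yields the sharp bound and allows variable step-sizes.
\end{abstract}

\section{Background}
Following a technique of \cite{HY12a}, Becker \cite{Bec19} proved convergence of the Chen-Teboulle algorithm \cite{CT94} by recognizing it as the proximal point algorithm in the norm induced by a block operator $V$. Written out in full, that proof needs a Schur complement test for $V\succ0$, maximal monotonicity of the saddle-point operator, and the convergence theorem for the proximal point algorithm. At the largest step-size stated in \cite{Bec19}, $V$ is not invertible and the argument does not apply; to continue along that route one needs degenerate preconditioners \cite{Con13,BCLN22,Alc26}. Other analyses reduce the algorithm to a proximal method of multipliers \cite{ST14,Ma20} or to a general decomposition scheme \cite{Sol04,HY12b}, and use the convergence theory of that method.

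Our proof makes no such reduction. We follow the corrected multiplier, where \cite{Bec19} follows the predicted one, and this lets us use the ordinary norm. The distance to a solution then obeys an inequality with a single term of the wrong sign, which is the squared difference of two consecutive constraint residuals. The step-size bound is used once, to dominate this term. The residuals then tend to zero and take the term with them, so the bound need not be strict. The whole argument is about as long as a direct proof of the proximal point theorem alone.

The ingredients are classical. Estimating the ordinary distance through an intermediate point is the extragradient argument of \cite{Kor76,SS99}. It was applied to this algorithm in \cite{CT94,Sol04}, which are the closest antecedents of our proof. The block notation appears in \cite{Ma20}, and the uniqueness of the weak limit is Opial's argument \cite{Opi67}. The bounds for constant step-sizes are also known. What we offer is a shorter way to them.

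\subsection{Proximity operator}
All spaces are real Hilbert spaces, and $\Gamma_0$ denotes the proper, lower semi-continuous convex functions. We use three textbook facts \cite{BC11}. Bounded sequences have weakly convergent subsequences. Functions in $\Gamma_0$ are weakly lower semi-continuous. Finally, for $h\in\Gamma_0$ and any $v$, the function $h+\frac12\|\cdot-v\|^2$ has a unique minimizer $v^+$, and
\begin{equation}\label{eq:prox}
h(v^+)-h(u)\le\ip{v-v^+}{v^+-u}\quad\text{for all }u.
\end{equation}
(To get \eqref{eq:prox}, compare $v^+$ with $v^++t(u-v^+)$, use convexity, and let $t\downarrow0$.)

\section{Chen-Teboulle algorithm}
Let $f\in\Gamma_0(X)$ and $g\in\Gamma_0(Z)$, and let $A:X\to Y$ and $B:Z\to Y$ be bounded and linear. The problem is
\[
\min_{x,z}\;f(x)+g(z)\quad\text{subject to}\quad Ax=Bz.
\]
We assume that it has a primal-dual solution, meaning a triple $(x,z,y)$ with
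\begin{equation}\label{eq:kkt}
-A^*y\in\partial f(x),\qquad B^*y\in\partial g(z),\qquad Ax=Bz.
\end{equation}
Given step-sizes $\lambda_x,\lambda_z,\lambda_y>0$ and any $(x_0,z_0,y_0)$, the algorithm is
\begin{align*}
p_{k+1}&=y_k+\lambda_y(Ax_k-Bz_k),\\
x_{k+1}&=\argmin_x\;f(x)+\ip{p_{k+1}}{Ax}+\tfrac1{2\lambda_x}\|x-x_k\|^2,\\
z_{k+1}&=\argmin_z\;g(z)-\ip{p_{k+1}}{Bz}+\tfrac1{2\lambda_z}\|z-z_k\|^2,\\
y_{k+1}&=y_k+\lambda_y(Ax_{k+1}-Bz_{k+1}).
\end{align*}
Eliminating $y$ gives $p_{k+2}=p_{k+1}+\lambda_y(2Ax_{k+1}-Ax_k-2Bz_{k+1}+Bz_k)$. Thus $(x_k,z_k,p_{k+1})$ is the three-parameter iteration of \cite{Bec19}, and its starting point is arbitrary because $y_0$ is.

\medskip
\noindent\textbf{Theorem.} \emph{The sequences $(x_k,z_k,y_k)$ and $(x_k,z_k,p_{k+1})$ converge weakly to the same solution of \eqref{eq:kkt} whenever}
\begin{equation}\label{eq:step}
\boxed{\lambda_y\,\|\lambda_xAA^*+\lambda_zBB^*\|\le1.}
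\end{equation}

With $\tau=1/\lambda$, this is the condition $\tau_yI\succ\tau_x^{-1}AA^*+\tau_z^{-1}BB^*$ of \cite{Bec19}, relaxed to $\succeq$. For the original algorithm, in which $B=I$ and all step-sizes equal $\lambda$, it reads
\[
\lambda\le1/\sqrt{\|A\|^2+1}.
\]
Chen and Teboulle required $\lambda<1/(2\max(\|A\|,1))$. As reported in \cite{Ma20}, the strict form of the larger bound was also obtained in \cite{MNZ14}, by the method of \cite{HY12b}.

\subsection{Ordinary norm view-point}\label{sec:proof}
We first absorb the step-sizes into the units. Divide $y$ and $p$ by $\sqrt{\lambda_y}$, keeping their names, and set
\[
u=\Big(\frac{x}{\sqrt{\lambda_x}},\frac{z}{\sqrt{\lambda_z}}\Big),\quad F(u)=f(x)+g(z),\quad Ku=\sqrt{\lambda_y}\,(Ax-Bz),\quad L(u,y)=F(u)+\ip{y}{Ku}.
\]
Since $KK^*=\lambda_y(\lambda_xAA^*+\lambda_zBB^*)$, condition \eqref{eq:step} says that $\|K\|\le1$. In terms of the residual $r_k=Ku_k$, the algorithm is
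\begin{equation}\label{eq:alg}
p_{k+1}=y_k+r_k,\qquad u_{k+1}=\argmin_u\;L(u,p_{k+1})+\tfrac12\|u-u_k\|^2,\qquad y_{k+1}=y_k+r_{k+1}.
\end{equation}
A pair $(\bar u,\bar y)$ is a solution when $K\bar u=0$ and $\bar u$ minimizes $L(\cdot,\bar y)$, or equivalently when
\begin{equation}\label{eq:saddle}
L(\bar u,y)\le L(u,\bar y)\quad\text{for all }(u,y).
\end{equation}
Write $w_k=(u_k,y_k)$, $q_k=(u_{k+1},p_{k+1})$ and $d_k=u_{k+1}-u_k$, so that
\begin{equation}\label{eq:diff}
q_k-w_k=(d_k,\,r_k),\qquad w_{k+1}-q_k=(0,\,r_{k+1}-r_k).
\end{equation}

\paragraph{The inequality.}
Apply \eqref{eq:prox} with $h=L(\cdot,p_{k+1})$ and $v=u_k$, and add the identity $L(u_{k+1},y)-L(u_{k+1},p_{k+1})=\ip{y_k-y_{k+1}}{p_{k+1}-y}$. For every $w=(u,y)$, this gives
\begin{equation}\label{eq:key}
\boxed{L(u_{k+1},y)-L(u,p_{k+1})\le\ip{w_k-w_{k+1}}{q_k-w}.}
\end{equation}

\paragraph{Taking $w$ to be a solution.}
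The left side of \eqref{eq:key} is then nonnegative by \eqref{eq:saddle}. Expanding the squares and using \eqref{eq:diff},
\begin{align}
\|w_k-w\|^2-\|w_{k+1}-w\|^2
&=\|w_k-q_k\|^2-\|w_{k+1}-q_k\|^2+2\ip{w_k-w_{k+1}}{q_k-w}\notag\\
&\ge\|r_k\|^2+\big(\|d_k\|^2-\|r_{k+1}-r_k\|^2\big).\label{eq:fejer}
\end{align}
The bracket is nonnegative, since $r_{k+1}-r_k=Kd_k$ and $\|K\|\le1$. So $\|w_k-w\|$ is nonincreasing, and both $r_k$ and the bracket tend to zero. But then $r_{k+1}-r_k\to0$, and hence $d_k\to0$. We have shown that
\begin{equation}\label{eq:facts}
r_k\to0,\qquad d_k\to0,\qquad\|w_k-w\|\text{ converges for every solution }w.
\end{equation}

\paragraph{Taking $w$ arbitrary.}
By \eqref{eq:facts} and \eqref{eq:diff}, the sequence $w_k$ is bounded, $q_k-w_k\to0$ and $w_{k+1}-w_k\to0$. So the right side of \eqref{eq:key} tends to zero for each fixed $w$. If a subsequence of $w_k$ converges weakly to $(\bar u,\bar y)$, then so does the same subsequence of $q_k$, and weak lower semi-continuity turns \eqref{eq:key} into \eqref{eq:saddle}. Every weak cluster point is therefore a solution.

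If $w$ and $w'$ are two such points, then
\[
2\ip{w_k}{w-w'}=\|w_k-w'\|^2-\|w_k-w\|^2+\|w\|^2-\|w'\|^2
\]
converges by \eqref{eq:facts}. Its limits along the two subsequences agree, so $\ip{w}{w-w'}=\ip{w'}{w-w'}$ and $w=w'$. Thus $w_k$ converges weakly to a solution, and $(u_k,p_{k+1})=w_k+(0,r_k)$ has the same weak limit. This proves the theorem. \hfill$\square$

\subsection{Larger and variable step-sizes}\label{sec:large}
The rest of the note is not needed for the theorem. Suppose that in iteration $k$ all three step-sizes are multiplied by an arbitrary $t_k\in[a,b]$, where $a>0$. We claim that the conclusion still holds if \eqref{eq:step} is replaced by
\begin{equation}\label{eq:large}
\delta:=1-\big(b^2-\tfrac14a^2\big)\|K\|^2>0.
\end{equation}

Iteration $k$ is now \eqref{eq:alg} for the data $(t_kF,t_kK)$, which have the same solutions. So \eqref{eq:key} holds with its left side multiplied by $t_k$. Inequality \eqref{eq:fejer}, whose derivation did not use the bound on $K$, holds with right side $t_k^2\|r_k\|^2+\|d_k\|^2-t_k^2\|Kd_k\|^2$. For a solution $w=(u,y)$, put
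\[
E_k=\|w_k-w\|^2-\tfrac12a^2\|r_k\|^2.
\]
Since $r_k=K(u_k-u)$, and $a^2\|K\|^2<4/3$ by \eqref{eq:large}, we have $E_k\ge\frac13\|w_k-w\|^2$. By the parallelogram law,
\begin{align*}
E_k-E_{k+1}&\ge\|d_k\|^2-b^2\|Kd_k\|^2+\tfrac12a^2\big(\|r_k\|^2+\|r_{k+1}\|^2\big)\\
&\ge\delta\|d_k\|^2+\tfrac14a^2\|r_k+r_{k+1}\|^2.
\end{align*}
Hence $E_k$ converges, $d_k\to0$, and $2r_k=(r_k+r_{k+1})-Kd_k\to0$. This gives \eqref{eq:facts}, and since $0<a\le t_k\le b$, the proof ends as before.

For $a=b=1$, condition \eqref{eq:large} is $\|K\|^2<4/3$, which for the original algorithm means
\[
\lambda<2/\sqrt{3(\|A\|^2+1)}.
\]
Ma \cite{Ma20} deduced this bound in finite dimensions from \cite{HMY20}, where constraint residuals likewise compensate for an indefinite term. In Hilbert space it follows from the Lyapunov analysis of the more general Chambolle-Pock method in \cite{BUG23}, which combines four subgradient inequalities. We do not know an earlier source for the variable-step condition \eqref{eq:large}.

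The usual bilinear example \cite{HMY20,BUG23} shows that $4/3$ is sharp. Take $X=Z=Y=\mathbb R$, $f=g=0$ and $\kappa=\|K\|^2\ge4/3$. Then \eqref{eq:alg} gives
\[
\begin{pmatrix}y_{k+1}\\r_{k+1}\end{pmatrix}
=\begin{pmatrix}1-\kappa&1-\kappa\\-\kappa&1-\kappa\end{pmatrix}
\begin{pmatrix}y_k\\r_k\end{pmatrix}.
\]
The characteristic polynomial takes the value $4-3\kappa\le0$ at $-1$, so there is a real eigenvalue at most $-1$. Since $K$ is onto, we can start at a corresponding eigenvector, and then the iterates do not converge.

\subsection{Relation to the proximal point algorithm}
The tolerance of the proximal point algorithm to summable errors is also visible in \eqref{eq:fejer}. Let $\|K\|\le1$, let $w_k^+=(u_k^+,y_k^+)$ be the exact update \eqref{eq:alg} of $w_k$, and suppose $\|w_{k+1}-w_k^+\|\le\epsilon_k$ with $\sum_k\epsilon_k<\infty$. For every solution $w$,
\[
\|w_{k+1}-w\|-\epsilon_k\le\|w_k^+-w\|\le\|w_k-w\|,
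\]
so $\|w_k-w\|$ and $\|w_k^+-w\|$ converge to a common limit. Since also $Ku_k^+-r_{k+1}\to0$, the rest of Section~\ref{sec:proof} applies with $w_k^+$ in place of $w_{k+1}$.

Finally, we recover the identification made in \cite{Bec19}. For the exact iteration \eqref{eq:alg}, set
\[
v_k=(u_k,p_{k+1}),\qquad V=\begin{pmatrix}I&-K^*\\-K&I\end{pmatrix},\qquad\mathcal A=\begin{pmatrix}\partial F&K^*\\-K&0\end{pmatrix}.
\]
The rows of the proximal point step $Vv_k\in(V+\mathcal A)v_{k+1}$ are $u_k-u_{k+1}-K^*p_{k+1}\in\partial F(u_{k+1})$ and $p_{k+2}=p_{k+1}+2r_{k+1}-r_k$, which together are \eqref{eq:alg} with $y$ eliminated. For a solution $w$, completing the square gives
\[
\ip{V(v_k-w)}{v_k-w}=\|w_k-w\|^2-\|r_k\|^2.
\]
So for constant step-sizes, all three arguments monitor $\|w_k-w\|^2-c\|r_k\|^2$. The scaled norm takes $c=1$ and degenerates at $\|K\|=1$. Section~\ref{sec:proof} takes $c=0$, where there is no positivity to check, and Section~\ref{sec:large} takes $c=1/2$, which gives the sharp bound.

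\end{document}
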